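# THE CASE OF THE UNDOMINATED PHANTOMS

Claude

*Autonomous unpublished manuscript*

**Keywords**

Gradient estimation, rare perturbation analysis, convex ordering, stationary ergodic input

**Abstract**

A machine draws its speed for each customer, independently, from a probability vector θ. Vázquez-Abad introduced the Swapping and the Disappearing Phantoms to estimate the gradient of the stationary mean waiting time. She showed that they are asymptotically unbiased for independent input, when all phantom systems are dominated by a queue whose busy periods have a third moment.

We remove the domination, the third moment and the independence of the input. The input may be any stationary ergodic sequence, the system a tandem or fork-join network of FIFO single servers, and the cost any nondecreasing convex function of the delay. We assume that θ has positive components and that the stationary cost stays finite when service times are multiplied by some $c>1$. Then the cost is continuously differentiable near θ, and both estimators, started from an empty system, converge almost surely and in $L^1$. This is false with $c=1$.

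For the mean wait in a stable GI/G/1 queue, our condition is a finite second service moment, without which the cost is infinite. In that queue a fourth moment gives a functional central limit theorem for both estimators, and it is necessary for the Disappearing Phantoms.

## 1 Formulation of the problem

One of $V\ge2$ actions is drawn for each customer, with probabilities in
$$\Theta=\Big\{\theta\in\mathbb R^V:\ \theta_k\ge0,\ \sum_k\theta_k=1\Big\}.$$
To minimize a stationary cost $F$ over Θ, the method of [1] follows the equation $\dot\theta_k=-\theta_k\mathcal G_k[F(\theta)]$, where
$$\mathcal G_k[F]=\frac{\partial F}{\partial\theta_k}-\sum_{l=1}^V\theta_l\frac{\partial F}{\partial\theta_l}.\tag{1}$$
This *generalized gradient* is the derivative in the direction $e_k-\theta$, so it depends only on the values of $F$ on Θ. We must show that it exists and estimate it from one trajectory. Actions of probability zero are discarded, and we fix $\theta\in\Theta$ with all $\theta_k>0$.

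Propositions 1 and 2 of [1] identify the limiting means of two estimators for the waiting time of a single machine with independent input. Both require a dominating queue in which the number of customers per busy period has a third moment. This forces a third service moment. For the Swapping Phantoms, the queue must also be stable when the slowest speed is always used, which [1] lists as a drawback.

Phantom estimators go back to [2] and to the virtual customers of [3]. Later work on waiting times with independent input includes [4] and [5]. The Markov chain results of [6], [7] and [8] rely on geometric drift conditions. Rhee and Glynn [9] allow heavy tails, but for the $p$-th moment of the wait their criterion needs a service moment of order $p+2$. For (max,+) networks, [10] treats expansions in a Poisson arrival rate and [11] treats finite horizons. Stationary arrivals are allowed in [12], for infinitesimal perturbations, again with a dominating queue.

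In this paper convexity takes the place of domination. Propositions 1 and 2 below extend the two propositions of [1] to ergodic input and to networks, and strengthen them to strong consistency, under the finiteness condition (4). For independent input and a stable system, the $p$-th moment of the delay then needs only $p+1$ service moments, which is optimal.

Hu [13] and Glynn [14] used convexity of sample paths *in the parameter* to prove consistency of infinitesimal perturbation analysis. Our paths are piecewise constant in θ, and we use convexity in the service times. Lemma 1 is a comparison in the increasing convex order, a classical tool [15]. The block argument in Lemma 4 follows [16].

## 2 The model

**Input and decisions.** Let $\xi_i=(A_i,S_{i,1},\dots,S_{i,V})$, $i\in\mathbb Z$, be stationary and ergodic. Here $A_i\ge0$ is the time between arrivals $i$ and $i+1$, and $P\{A_0>0\}>0$. The vector $S_{i,k}\in\mathbb R_+^d$ lists the service times of customer $i$ at $d$ stations under action $k$. We write $|s|$ for the sum of the components of $s$, and $\mathbf 1$ for the vector of ones.

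Add a null action $0$, with $S_{i,0}=0$, and put $\Theta_0=\{\theta'\ge0:\sum_{k=1}^V\theta'_k\le1\}$. Under $P_{\theta'}$ the decisions $\eta_i$ are i.i.d. and independent of ξ. They equal $k\ge1$ with probability $\theta'_k$, and $0$ otherwise. Set
$$S_i=S_{i,\eta_i},\qquad I_k(i)=1_{\{\eta_i=k\}}.$$
The sequence $S^{j\to l}$ is $S$ with $S_j$ replaced by $S_{j,l}$. An expectation without subscript is taken at θ.

**The system.** Let $\Lambda_n(s_1,\dots,s_n)$ be the time needed to clear $n$ customers who are all present at time zero, with $\Lambda_0=0$. We assume:

- **(N1)** $\Lambda_n$ is nondecreasing, convex and positively homogeneous.
- **(N2)** $d^{-1}\sum_j|s_j|\le\Lambda_n(s_1,\dots,s_n)\le\sum_j|s_j|$.
- **(N3)** $\Lambda_{n+r}(s_1,\dots,s_{n+r})\le\Lambda_n(s_1,\dots,s_n)+\Lambda_r(s_{n+1},\dots,s_{n+r})$.

The machine of [1] has $d=1$ and $\Lambda_n=\sum s_j$. The assumptions also hold for FIFO single servers in series, with finite or infinite intermediate buffers, and for acyclic fork-join networks. There $\Lambda_n$ is the weight of the heaviest path in the precedence graph of the tasks [17]. A path counts each task at most once and visits customers in order, and the tasks of any one station form a path.

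For a sequence $s=(s_j)_{j<0}$ put
$$T_n=\sum_{j=-n}^{-1}A_j,\qquad L_n(s)=\Lambda_n(s_{-n},\dots,s_{-1})-T_n,\qquad w_m(s)=\max_{0\le n\le m}L_n(s),\tag{2}$$
and $w_\infty=\sup_mw_m$. If customer $-m$ finds the system empty, $w_m$ is the time from the arrival of customer $0$ until all earlier customers have left. We call it the *delay*. For one machine it is the waiting time, and (2) is Loynes' solution of Lindley's equation.

By ergodicity $T_n\uparrow\infty$ a.s. Omitting $A_{-1}$ from $T_n$ gives the sojourn time of customer $-1$, and Section 3 applies to that quantity unchanged.

**The cost.** Let $F(\theta')=E_{\theta'}[g(w_\infty(S))]$, where $g$ is Borel and
$$|g(y)-g(x)|\le(y-x+b)\,\Phi'(y),\qquad0\le x\le y.\tag{3}$$
Here $b\ge0$ is a constant, and $\Phi:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and unbounded. Its right derivative is $\Phi'$, and $\Phi(\infty)=\infty$.

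For a nonconstant, nondecreasing convex $g$, take $\Phi=g-g(0)$ and $b=0$. For an indicator function, take any $b>0$ and $\Phi(w)=w/b$.

Our hypothesis is the *slack condition*:
$$E\big[\Phi\big(w_\infty(c(S+b\mathbf 1))\big)\big]<\infty\quad\text{for some }c>1.\tag{4}$$
For a nondecreasing convex cost it says that the cost of the policy θ stays finite when the servers are slowed slightly. Nothing is assumed about any other policy.

## 3 Parallel phantom systems

Start the system empty at the arrival of customer $1$. Let $W_i$ be the delay of customer $i$, and let $\varphi_M(S)=\sum_{i=1}^Mg(W_i)$. If σ denotes the shift of all the driving sequences, then $W_i=w_{i-1}(S)\circ\sigma^i$.

**Definition 1** *The phantom system $(j,l)$ has the nominal arrivals and the services $S^{j\to l}$. For $j<0$ and $0\le m\le\infty$, let*
$$\delta_{j,m}(s)=g(w_m(s))-g(w_m(s^{j\to0})),\qquad\delta_j^*(s)=\sup_{m\le\infty}|\delta_{j,m}(s)|,$$
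*where $s^{j\to0}$ is $s$ with $s_j$ set to zero. Let*
$$H_{k,m}=\sum_{j<0}I_k(j)\,\delta_{j,m}(S).$$

We use the slack twice. It first absorbs a change of the decision probabilities.

**Lemma 1** *Let $a\ge1$, and let $\theta'\in\Theta_0$ satisfy $\theta'\le a\theta$ componentwise. Let $\psi(\xi,s)$ be finite, nonnegative and measurable. Suppose it depends on finitely many $s_j$ and is convex and nondecreasing in them. Then*
$$E_{\theta'}[\psi(\xi,S)]\le E_\theta[\psi(\xi,aS)].$$

**Proof:** Let $u$ be convex and nondecreasing on $\mathbb R_+^d$. Then $0\le a[u(x)-u(0)]\le u(ax)-u(0)$, so
$$u(0)+\sum_{k=1}^V\theta'_k[u(S_{j,k})-u(0)]\le u(0)+\sum_{k=1}^V\theta_k[u(aS_{j,k})-u(0)].$$
This says that $E_{\theta'}[u(S_j)\mid\xi]\le E_\theta[u(aS_j)\mid\xi]$. Given ξ, the coordinates of $S$ are independent. Apply the inequality to one coordinate at a time with the others held fixed, and integrate. ■

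The slack also bounds the effects of all single deletions added together, on each path.

**Lemma 2** *Let $a>1$ and $C=d/(a-1)$. Suppose that $T_n\uparrow\infty$ and $Z=w_\infty(a(s+b\mathbf 1))<\infty$.*

*(i) If $(a-1)T_m\ge Z$, then $w_m(s')=w_\infty(s')$ whenever $0\le s'\le s$.*

*(ii) Both $\sum_{j<0}\delta_j^*(s)$ and $\sup_{m\le\infty}|g(w_m(s))-g(0)|$ are at most $C\,\Phi(Z)$.*

**Proof:** By (N1),
$$Z\ge L_n(as)=aL_n(s)+(a-1)T_n.$$
Under the hypothesis of (i), this gives $L_n(s')\le L_n(s)\le0=L_0(s')$ for $n\ge m$, which proves (i).

In particular $w=w_\infty(s)$ equals $L_\tau(s)$ for some finite τ. Let $j<-\tau$. If $m<-j$, then $w_m$ does not involve $s_j$. If $m\ge-j$, then
$$w\ge w_m(s)\ge w_m(s^{j\to0})\ge L_\tau(s)=w.$$
Hence $\delta_j^*(s)=0$ for $j<-\tau$.

By (N1), $\Lambda_n$ is subadditive in its vector argument. With (N2) this gives, for every $j$,
$$0\le w_m(s)-w_m(s^{j\to0})\le|s_j|.\tag{5}$$
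Put $\Sigma=\sum_{j=-\tau}^{-1}(|s_j|+b)$. By (3) and (5),
$$\sum_{j<0}\delta_j^*(s)\le\Phi'(w)\,\Sigma.$$
The same bound holds for $|g(w_m(s))-g(0)|$. This is trivial if $w=0$. Otherwise $\tau\ge1$ and $w+b\le\Sigma$ by (N2), so it follows from (3).

Finally, (N1) and the lower bound in (N2) give
$$Z-w\ge L_\tau(a(s+b\mathbf 1))-L_\tau(s)\ge(a-1)\Lambda_\tau(s+b\mathbf 1)\ge\Sigma/C.$$
By convexity, $\Phi'(w)\Sigma\le C\,\Phi'(w)(Z-w)\le C\,\Phi(Z)$. ■

The two lemmas allow us to exchange the derivative and the infinite horizon.

**Lemma 3** *Assume (4), and let $a=\sqrt c$. Then $F$ is finite and continuously differentiable on*
$$U=\{\theta'\in\Theta_0:\theta/2\le\theta'\le a\theta\}.$$
*Moreover $E\sum_{j<0}\delta_j^*(S)<\infty$, and*
$$\theta_k\frac{\partial F}{\partial\theta_k}(\theta)=E[H_{k,\infty}].\tag{6}$$

**Proof:** Put $Z=w_\infty(a(S+b\mathbf 1))$ and $Z^*=w_\infty(c(S+b\mathbf 1))$. For a function $t=t(\xi)\ge0$, apply Lemma 1 to
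$$\psi(\xi,s)=\big(2\Phi(w_n(a(s+b\mathbf 1)))-t\big)^+.$$
Use $a(as+b\mathbf 1)\le c(s+b\mathbf 1)$ and let $n\to\infty$. By monotone convergence,
$$E_{\theta'}\big[(2\Phi(Z)-t)^+\big]\le E\big[(2\Phi(Z^*)-t)^+\big],\qquad\theta'\in U.$$
The choice $t=0$ shows that $\Phi(Z)$ is integrable under every $\theta'\in U$. So Lemma 2 applies a.s., and its bounds are integrable.

Now choose $t=\Phi((a-1)T_m)$. On $\{Z>(a-1)T_m\}$ we have $\Phi(Z)\le2\Phi(Z)-t$. Therefore
$$\sup_{\theta'\in U}E_{\theta'}\big[\Phi(Z);\,Z>(a-1)T_m\big]\le\varepsilon_m:=E\big[\big(2\Phi(Z^*)-\Phi((a-1)T_m)\big)^+\big].\tag{7}$$
By (4) and dominated convergence, $\varepsilon_m\to0$.

For finite $m$, the function $F_m(\theta')=E_{\theta'}[g(w_m(S))]$ is a polynomial. Its coefficients are finite because $g(w_m(S))$ is integrable at $3\theta/4\in U$, where every string of $m$ decisions has positive probability. Differentiating the product of the $m$ decision probabilities gives the Margulis–Russo formula
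$$\theta'_k\frac{\partial F_m}{\partial\theta_k}(\theta')=\theta'_k\sum_{j=-m}^{-1}E_{\theta'}[\delta_{j,m}(S^{j\to k})]=E_{\theta'}[H_{k,m}].\tag{8}$$

On $\{Z\le(a-1)T_m\}$, Lemma 2(i) gives $w_m(S)=w_\infty(S)$ and $H_{k,m}=H_{k,\infty}$. On the complement use Lemma 2(ii) and (7). We obtain, for all $\theta'\in U$,
$$|F_m(\theta')-F(\theta')|\le2C\varepsilon_m,\qquad\Big|\theta'_k\frac{\partial F_m}{\partial\theta_k}(\theta')-E_{\theta'}[H_{k,\infty}]\Big|\le2C\varepsilon_m.$$
Since $\theta'_k\ge\theta_k/2$, the polynomials $F_m$ and their gradients converge uniformly on $U$. This set is convex with nonempty interior, and the lemma follows. ■

To pass from expectations to trajectories we use the ergodic theorem of Maker and Breiman [18]. If σ is ergodic, $X_m\to X_\infty$ a.s. and $E\sup_m|X_m|<\infty$, then
$$\frac1M\sum_{i=1}^MX_{i-1}\circ\sigma^i\longrightarrow E[X_\infty]\quad\text{a.s. and in }L^1.\tag{9}$$
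This follows from Birkhoff's theorem applied to $X_\infty$ and to $\sup_{m\ge n}|X_m-X_\infty|$, whose mean tends to zero. Our shift is ergodic, being the product of an ergodic shift and an i.i.d. one.

### 3.1 The Swapping Phantoms

Fix $k$. Let $\zeta_j$ be i.i.d. and independent of $(\xi,\eta)$, with $P\{\zeta_j=l\}=\theta_l/(1-\theta_k)$ for $1\le l\le V$, $l\ne k$. The estimator of [1] is
$$\hat G_k(M)=\frac1M\sum_{j=1}^MI_k(j)\big[\varphi_M(S)-\varphi_M(S^{j\to\zeta_j})\big].$$
A swap can lengthen a service, which is why [1] introduces a dominating queue. However, a swapped system is distributed as the nominal system conditioned on $\eta_j\ne k$. For every nonnegative or integrable $u(\xi,S)$,
$$E\big[I_k(j)\,u(\xi,S^{j\to\zeta_j})\big]=\frac{\theta_k}{1-\theta_k}\sum_{l\ne k}E\big[I_l(j)\,u(\xi,S)\big].\tag{10}$$
Indeed, both sides equal $\theta_k(1-\theta_k)^{-1}\sum_{l\ne k}\theta_lE[u(\xi,S^{j\to l})]$.

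**Proposition 1** *In the model of Section 2, assume (4). Then $F$ is continuously differentiable near θ, and*
$$\hat G_k(M)\longrightarrow\frac{\theta_k}{1-\theta_k}\,\mathcal G_k[F(\theta)]\quad\text{a.s. and in }L^1.$$

**Proof:** Differentiability is Lemma 3. Group the terms of $\hat G_k(M)$ according to the customer $i$ whose cost is affected. This gives $M\hat G_k(M)=\sum_{i=1}^MK_{i-1}\circ\sigma^i$, where
$$K_m=\sum_{j<0}I_k(j)\big[g(w_m(S))-g(w_m(S^{j\to\zeta_j}))\big]=H_{k,m}-\sum_{j<0}I_k(j)\,\delta_{j,m}(S^{j\to\zeta_j}).$$
Uniformly in $m$, the $j$-th term of $K_m$ is bounded by $\delta_j^*(S)+I_k(j)\delta_j^*(S^{j\to\zeta_j})$. By (10) and Lemma 3, the sum of these bounds has mean at most
$$\frac1{1-\theta_k}\,E\sum_{j<0}\delta_j^*(S)<\infty.$$
Changing one service leaves $Z$ finite, by (5). So Lemma 2(i) shows that each term equals its value at $m=\infty$ for all large $m$. Hence $K_m\to K_\infty$ a.s., with an integrable envelope, and (9) applies. By (6) and (10), the limit is
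$$E[K_\infty]=\theta_k\frac{\partial F}{\partial\theta_k}-\frac{\theta_k}{1-\theta_k}\sum_{l\ne k}\theta_l\frac{\partial F}{\partial\theta_l}=\frac{\theta_k}{1-\theta_k}\,\mathcal G_k[F(\theta)].\qquad■$$

### 3.2 The Disappearing Phantoms

The second estimator of [1] uses only observed quantities:
$$\hat D_k(M)=\frac1M\sum_{j=1}^MI_k(j)\big[\varphi_M(S)-\varphi_M(S^{j\to0})\big].$$
Its target is the derivative under thinning of class $k$,
$$\mathcal D_k[F(\theta)]=\lim_{\Delta\downarrow0}\frac{F(\theta)-F(\theta-\Delta e_k)}{\Delta}.$$
For one machine, giving a customer zero service is the same as removing it. Since $\eta_0$ is independent of $w_\infty(S)$, the mean cost of the retained customers is then $F(\theta-\Delta e_k)$. In [1] this derivative is also written in terms of the arrival rate, through Poisson thinning. We do not use or extend that expression.

**Proposition 2** *In the model of Section 2, assume (4). Then, a.s. and in $L^1$,*
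$$\hat D_k(M)\to\theta_k\mathcal D_k[F(\theta)],\qquad\hat D_k(M)-\theta_k\sum_{l=1}^V\hat D_l(M)\to\theta_k\,\mathcal G_k[F(\theta)].$$

**Proof:** By Lemma 3, $\mathcal D_k[F]=\partial F/\partial\theta_k$. We have $M\hat D_k(M)=\sum_{i=1}^MH_{k,i-1}\circ\sigma^i$. By Lemma 2, $H_{k,m}\to H_{k,\infty}$ a.s., with the integrable envelope $C\Phi(Z)$. Now apply (9), (6) and (1). ■

### 3.3 General action spaces

Let the i.i.d. decisions now take values in any measurable space, with $S_i$ a fixed measurable function of $(\xi_i,\eta_i)$. Suppose their law has a density $f_t>0$ that is continuously differentiable in a real parameter $t$. Write $\chi_t=\partial_t\log f_t$.

**Proposition 3** *Assume that $\chi_t$ is uniformly bounded for $t$ near $t_0$, and that (4) holds at $t_0$. Then $F$ is continuously differentiable near $t_0$, and*
$$\frac1M\sum_{j=1}^M\chi_{t_0}(\eta_j)\big[\varphi_M(S)-\varphi_M(S^{j\to0})\big]\longrightarrow F'(t_0)\quad\text{a.s. and in }L^1.$$

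**Proof:** Near $t_0$ we have $f_t\le af_{t_0}$, with $a=\sqrt c$. Lemma 1 holds with integrals in place of sums, so (7) holds uniformly in such $t$. By dominated convergence, $F_m$ has the continuous derivative
$$F_m'(t)=\sum_{j=-m}^{-1}E_t[\chi_t(\eta_j)\,g(w_m(S))]=E_t\sum_{j<0}\chi_t(\eta_j)\,\delta_{j,m}(S).$$
The second equality holds because $\chi_t(\eta_j)$ is centered and independent of the integrable variable $g(w_m(S^{j\to0}))$. This identity replaces (8). The rest of the proofs of Lemma 3 and Proposition 2 apply with the bounded weights $\chi_t(\eta_j)$ in place of $I_k(j)$. ■

## 4 Independent Input

We return to $V$ actions. In this section the $\xi_i$ are i.i.d., arrivals are independent of services, and $E[A_0]=1/\lambda<\infty$. We assume that the nominal system is stable:
$$\lambda\gamma<1,\qquad\gamma=\inf_{n\ge1}\frac1nE[\Lambda_n(S_1,\dots,S_n)].\tag{11}$$
For one machine, (11) reads $\lambda\sum_k\theta_kE[S_{0,k}]<1$.

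Let $p\ge1$. A cost is *of order $p$* if, for some constant $B$,
$$|g(y)-g(x)|\le B(1+y-x)(1+y)^{p-1},\qquad0\le x\le y.$$
Examples are $w^p$ and every Borel function bounded by a multiple of $(1+w)^{p-1}$.

Put $\bar S_j=\max_k|S_{j,k}|$. It has the same finite moments as $|S_j|$, because all $\theta_k>0$.

**Lemma 4** *Let $q\ge1$ and $E|S_0|^{q+1}<\infty$. There are constants $c>1$ and $b,\beta,\kappa>0$, and a random integer $N\ge1$ with $E[N^q]<\infty$, such that for all $n\ge N$,*
$$L_n(c(S+b\mathbf 1))\le-\beta n,\qquad\max_{-n\le j<0}\bar S_j\le\beta n,\qquad\sum_{j=-n}^{-1}\bar S_j\le\kappa n.$$

**Proof:** Say that a property holds *quickly* if it holds for all $n$ beyond a random index with finite $q$-th moment. By the Baum–Katz theorem [19], the averages of i.i.d. variables with a moment of order $q+1$ are quickly within any given $\epsilon>0$ of their mean.

Apply this to $\bar S$, and call the index $N_1$. This gives the third inequality. It also gives $\bar S_{-j}\le E\bar S_0+2\epsilon j$ for $j>N_1$, and $\bar S_{-j}\le(E\bar S_0+\epsilon)N_1$ for $j\le N_1$. So the second inequality holds quickly for every $\beta>0$.

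Choose $r$ with $\gamma_r=E[\Lambda_r]/r<1/\lambda$. By (N3) and (N2), $\Lambda_n(S)$ is at most a sum of $\lfloor n/r\rfloor$ independent copies of $\Lambda_r(S)$, plus $r\max_{-n\le j<0}\bar S_j$. Hence $\Lambda_n(S)\le(\gamma_r+\epsilon)n$ quickly. Truncating the $A_j$ shows that $T_n\ge(1/\lambda-\epsilon)n$ quickly. Therefore, quickly,
$$L_n(c(S+b\mathbf 1))\le\big[c(\gamma_r+\epsilon+bd)-1/\lambda+\epsilon\big]\,n.$$
The bracket is negative when $c-1$, $b$ and ε are small. ■

**Proposition 4** *Assume independent input and (11). If $E|S_0|^{p+1}<\infty$, then (4) and the conclusions of Propositions 1 and 2 hold for every cost of order $p$. For $g(w)=w^p$ they hold if and only if $F(\theta)<\infty$, which is equivalent to $E|S_0|^{p+1}<\infty$.*

**Proof:** Lemma 4 with $q=p$ gives $w_\infty(c(S+b\mathbf 1))\le c(\kappa+bd)N$. Since $b>0$, (3) holds with Φ a multiple of $(1+w)^p$, and (4) follows.

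Conversely, by (N2), $w_\infty(S)$ is at least the stationary wait in the stable GI/G/1 queue with services $|S_j|/d$. By the Kiefer–Wolfowitz theorem [20], that wait has a finite $p$-th moment only if $E|S_0|^{p+1}<\infty$. ■

The criterion for finiteness of $F$ is known [20], [16]. Proposition 4 shows that the phantom estimators need nothing beyond it.

It also verifies (4) for many dependent arrival streams. Keep i.i.d. services with a moment of order $p+1$, and suppose that $E[\sup_{n\ge0}(\alpha n-T_n)]^p<\infty$ for some $\alpha>\gamma$. For any services, the delay is at most this supremum plus the delay under constant interarrival times α. So (4) holds for costs of order $p$. For example, this covers every ergodic stream obeying a leaky bucket constraint $T_n\ge\alpha n-\text{const}$.

We turn to the fluctuations. Let $\hat X(M)$ be one of the estimators $\hat G_k(M)$ or $\hat D_k(M)$, and let $x$ be its limit. We say that it satisfies the *functional central limit theorem* (FCLT) if
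$$M^{-1/2}\lfloor Mt\rfloor\big(\hat X(\lfloor Mt\rfloor)-x\big),\qquad0\le t\le1,$$
converges in law to a Brownian motion with finite, possibly zero, variance.

**Proposition 5** *Assume independent input and (11).*

*(i) If $g$ is of order $p$ and $E|S_0|^{2p+2}<\infty$, then every $\hat G_k$ and $\hat D_k$ satisfies the FCLT and has bias $O(1/M)$.*

*(ii) Take one machine, $g(w)=w^p$ and $F(\theta)<\infty$. If every $\hat D_k$ satisfies the FCLT, then $E[S_0^{2p+2}]<\infty$.*

**Proof:** (i) Let $X_m$ be $K_m$ or $H_{k,m}$, and apply Lemma 4 with $q=2p+1$. Let $s'$ be $S$ or any $S^{j\to l}$. For $n\ge N$,
$$L_n(s')\le L_n(S)+\max_{-n\le i<0}\bar S_i\le0.$$
Hence $w_m(s')=w_{m\wedge N}(s')\le\kappa N$. Only the indices $j\ge-N$ contribute to $X_m$. By (5), each contributes at most $B(1+\bar S_j)(1+\kappa N)^{p-1}$ in absolute value. So, for a constant $B'$,
$$|X_m|\le B'N^p,\qquad|X_\infty-X_m|\le2B'N^p\,1_{\{N>m\}}.\tag{12}$$

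In particular $\sum_mE|X_\infty-X_m|<\infty$. This proves the bias bound. It also reduces the FCLT to that for the stationary sequence $Y_i=X_\infty\circ\sigma^i-x$.

Let $\mathcal F_i$ be generated by the data of the customers $j<i$. We use the theorem of Dedecker and Rio [21]: a centered, square integrable, adapted, stationary ergodic sequence satisfies the FCLT if $\sum_nY_0E[Y_n\mid\mathcal F_0]$ converges in $L^1$. Square integrability follows from (12).

Put $R_n=(X_\infty-X_n)\circ\sigma^n$. The variable $X_n\circ\sigma^n$ depends only on customers $0,\dots,n-1$, so
$$E[Y_n\mid\mathcal F_0]=E[R_n\mid\mathcal F_0]-E[R_n].$$
For $u,v\ge0$ we have $u^pv^p1_{\{v>n\}}\le u^{2p}1_{\{u>n\}}+v^{2p}1_{\{v>n\}}$. Take $u=N$ and $v=N\circ\sigma^n$. With (12), this gives a constant $B''$ such that
$$E\big|Y_0E[Y_n\mid\mathcal F_0]\big|\le E|Y_0R_n|+E|Y_0|\,E|R_n|\le B''E[N^{2p};N>n].$$
The right side is summable because $E[N^{2p+1}]<\infty$.

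(ii) Fix $k$. Let $W_i(j)\le W_i$ be the wait of customer $i$ when customer $j$ disappears, so that
$$M\hat D_k(M)=\sum_{i=1}^M\ \sum_{1\le j<i}I_k(j)\,[W_i^p-W_i(j)^p].$$
Cut the outer sum into cycles beginning at the customers with $W_i=0$. At such a customer all earlier phantoms have merged with the nominal system. The cycle sums $Q_l$ and cycle lengths $\nu_l$ therefore form i.i.d. pairs, and $E[\nu_1]<\infty$ by (11).

The FCLT and the law of large numbers for the $\nu_l$ imply that $n^{-1/2}\sum_{l\le n}(Q_l-x\nu_l)$ is tight. For i.i.d. summands this forces a finite second moment [22, §10.1]. Thus $E[(Q_1-x\nu_1)^2]<\infty$.

Condition on $\eta_1=k$ and $S_1=s$. For $i\ge2$, Lindley's equation gives
$$W_i\ge s+\sum_{1<l<i}S_l-\sum_{1\le l<i}A_l,\qquad W_i(1)\le\sum_{1<l<i}S_l.$$
By the law of large numbers, the following two events have probability tending to one as $s\to\infty$:

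- $W_i-W_i(1)\ge s/2$ for all $2\le i\le\lambda s/4$;
- $\nu_1\le2s/(1/\lambda-\gamma)$.

On the first event those customers lie in the first cycle, and $W_i^p-W_i(1)^p\ge(s/2)^p$. All other terms of $Q_1$ are nonnegative. So for some $\epsilon>0$ and all large $s$, we have $Q_1-x\nu_1\ge\epsilon s^{p+1}$ with conditional probability at least $1/2$. Hence $E[S_{1,k}^{2p+2}]<\infty$, and this holds for every $k$. ■

Part (ii) has no analogue for $\hat G_k$, which vanishes identically if all actions give the same service times.

## 5 Comparing the Conditions

Table 1 compares the hypotheses for the mean wait of one machine that is stable at θ.

| Result | Input | Requirement | Conclusion |
|---|---|---|---|
| [1], swapping | independent | slowest speed stable; third busy period moment in a dominating queue | convergence of means |
| [1], disappearing | independent | third busy period moment | convergence of means |
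| [9] | independent | drift conditions, which force $E[S_0^3]<\infty$ | derivative formula |
| Proposition 4 | independent | $E[S_0^2]<\infty$, which is necessary | $F\in C^1$; a.s. and $L^1$ convergence |
| Propositions 1, 2 | stationary ergodic | finite mean wait after some slowdown | $F\in C^1$; a.s. and $L^1$ convergence |

*Table 1: Hypotheses for the mean waiting time*

The extra moment in [9] comes from its two nested drift inequalities. For the cost $w^p$, the first needs a Lyapunov function of order $w^{p+1}$, and the second makes that function integrable in steady state.

The example treated in [9] is the scale family of Pareto services, with tail $(1+tv)^{-r}$. Its score is bounded, locally uniformly in $t$. Condition (4) involves only the nominal input, so Proposition 4 verifies it. Proposition 3 then covers the stable queue for all $1\le p<r-1$, that is, whenever this cost is finite.

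For independent input, Proposition 4 shows that finiteness of the mean wait implies the slack condition. For dependent input, finiteness does not suffice, even if it holds on all of Θ.

**Proposition 6** *There is a stationary ergodic input for one machine, with $V=2$ and $g(w)=w$, such that:*

*(i) interarrival and service times have all exponential moments, and the queue is stable even with the services $\max(S_{i,1},S_{i,2})$;*

*(ii) $F$ is bounded on Θ but is not differentiable at $(1/2,1/2)$;*

*(iii) at that point $E[\hat G_1(M)]$ converges, but the formula of Proposition 1 fails for both one-sided derivatives.*

**Proof:** Define $\pi_n>0$ by $\sum_{n\ge1}\pi_nz^n=1-\sqrt{1-z}$. Put $h_n=4^n$ and $\ell_n=2^{h_n^2}$. A *block of type $n$* consists of the following customers, in order.

1. One *opener*, with $A=1$ and service $h_n+1$ under both actions.
2. $2n$ *gates*, each with $A=h_n+1$. The services under actions $(1,2)$ are $(h_n+1,1)$ for odd gates and $(1,h_n+1)$ for even gates.
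3. $\ell_n$ *followers*, with service $1$ under both actions. They have $A=1$, except that the last has $A=h_n+2$.

Concatenate independent blocks, where type $n$ has probability $q_n=\alpha\pi_n/\ell_n$ and α normalizes. The mean block length $\bar\ell$ is finite, so the sequence has a stationary ergodic version.

Exponential moments are finite because $\sum_nq_n(2n+2)e^{u(h_n+2)}<\infty$ for every $u$. With the longer service for every customer, the sum of $S-A$ over a block is $-1$. This proves (i).

Whatever the decisions, the sum of $S-A$ over any final segment of a block is negative. So every opener has zero wait. The first gate waits $h_n$. The wait stays at $h_n$ until a gate takes its short service, and is zero from then to the end of the block.

Write $\theta=(t,1-t)$. All $2n$ gates take the long service with probability $(t(1-t))^n$. By the renewal reward theorem,
$$F=\frac{\alpha}{\bar\ell}\sum_{n\ge1}\pi_n\big(4t(1-t)\big)^n+R(t)=\frac{\alpha}{\bar\ell}\big(1-|1-2t|\big)+R(t),$$
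where the gates contribute
$$R(t)=\frac1{\bar\ell}\sum_{n\ge1}q_nh_n\sum_{r=0}^{2n-1}t^{\lceil r/2\rceil}(1-t)^{\lfloor r/2\rfloor}.$$
Since $\sum q_nh_nn^2<\infty$, $R$ is continuously differentiable on $[0,1]$. The one-sided derivatives of $F$ at $t=1/2$ are $R'(1/2)\pm2\alpha/\bar\ell$, which proves (ii).

For (iii), note that $w_m=w_\infty$ if the opener of the block of customer $0$ has index at least $-m$, and $w_m=0$ otherwise. So $F_m$ is a polynomial in $t(1-t)$ plus the terms of $R$ with $r<m$. At $t=1/2$ it follows that $dF_m/dt\to R'(1/2)$. The finite horizon identities (8) and (10) give $E[K_m]=t\,dF_m/dt$ for $k=1$. Hence $E[\hat G_1(M)]\to R'(1/2)/2$, whereas the formula would give $R'(1/2)/2\pm\alpha/\bar\ell$. ■

Fix an input, a policy θ and a nondecreasing convex cost, and multiply the service times by a varying factor. Propositions 1 and 2 hold at every factor for which the cost is finite, except possibly the largest. Proposition 6 shows that this exception can occur.
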